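# Slow drift of SCF algorithms in accurate Hartree-Fock bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly the level-shifting algorithm can converge as a function of the basis size, and gives the same lower bound for the Optimal Damping Algorithm (ODA). The setting is the general (spin-unconstrained) Hartree-Fock model with Coulomb interaction. For every open-shell molecule with at least three electrons, the lithium atom for instance, we construct a sequence of Galerkin bases which is complete in $H^1$ and has the following property. In the basis of size $n$, the ground state is unique and has a spectral gap, yet the error on the density matrix after $k$ iterations is exactly of order $k^{-\alpha}$, with $\alpha=2^{-\Theta(n)}$. This holds for almost every nearby initial guess for level-shifting with a large enough shift, and for an open set of initial guesses for the ODA. Conversely, for $N$ electrons and any basis of size $n$, level-shifting with such a shift converges at least as fast as $k^{-\alpha}$ with $\alpha=9^{-3Nn}$.

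## 1 Introduction

The Hartree-Fock (HF) equations are usually discretized in a finite basis and solved by a Self-Consistent Field (SCF) iteration. Two such iterations are known to decrease the energy: the level-shifting algorithm [4, 15], when the shift is large enough, and the ODA [5]. Cancès [2] proved that both converge *numerically*, under a gap assumption in the case of the ODA. This means that the increments and the residuals tend to zero.

Section 3 of [2] explains what stands in the way of a stronger statement. In an open-shell system a continuous symmetry is broken, so that the minimizers form a manifold. The iterates might approach this manifold and then go on drifting along it. Numerical convergence would not detect such a motion.

Levitt [12] later showed, by means of the Łojasiewicz inequality, that in a finite basis the level-shifting iterates have a limit. Their error is either geometric or $O(k^{-\alpha})$, for an unspecified $\alpha>0$. He met only the first case in his computations, and geometric rates for related iterations near nondegenerate minimizers are established in [3]. For several neighbouring problems with orthogonality constraints, the Łojasiewicz exponent does not depend on the dimension [13, 16]. For general polynomials it can deteriorate exponentially, as repeated squaring shows [11]; see [8] for a recent worst-case study in another structured class. The HF energy of a given molecule in an accurate basis is far from being a general polynomial, and one may hope that $\alpha$ stays bounded below as the basis improves.

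Our purpose is to show that this hope fails for every open-shell molecule with $N\ge3$ electrons, in the general HF model. We construct a complete sequence of bases in which the drift envisaged in [2] takes place, for level-shifting and for the ODA, with an exponent $\alpha$ that is exponentially small in the size of the basis (Theorem 1). For level-shifting, nothing worse than exponential can happen (Theorem 2). The upper bound is a short consequence of [6, 12]. The lower bound is the main result, and we know of no earlier one of this kind for the HF model. Our bases are built for the purpose, and nothing is claimed about the standard gaussian ones.

Several ideas are borrowed. Orbitals made of distant pairs of bumps were used in [14] to encode a prescribed interaction in Coulomb integrals. Weakly coupled auxiliary states of high energy are the basis of the perturbation gadgets of [10]. Such gadgets are approximate, whereas exponentially many Taylor coefficients must here vanish exactly. The main step of the proof (Lemma 3) is an exact gadget: it performs repeated squaring on a sphere, so that the charge taken from the molecule does not vary along the drift.

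Section 2 fixes the notation. Section 3 states the results and proves the upper bound. Section 4 describes a set of energies which accurate bases can produce, and section 5 finds a very degenerate one among them. The algorithms are analysed in section 6.

## 2 A short account of the discretized model

A *molecule* is a number $N$ of electrons together with a potential $V(x)=-\sum_l z_l/|x-\bar x_l|$. A *basis* of size $n$ is an $L^2$-orthonormal family $\chi=(\chi_1,\dots,\chi_n)$ in $H^1(\mathbb R^3;\mathbb C^2)$. We view $\chi(x)$ as a $2\times n$ matrix. A sequence of bases is *complete* if the $H^1$ distance from any element of $H^1$ to their spans tends to zero.

For $n\times n$ matrices, let
$$B_{S,T}(D)=\mathrm{Tr}(SD)\,\mathrm{Tr}(TD)-\mathrm{Tr}(SDTD).$$
Let $h$ be the matrix of $-\frac12\Delta+V$, and let $M(x)=\chi(x)^*\chi(x)$. The HF energy of a hermitian matrix $D$ is
$$E_\chi(D)=\mathrm{Tr}(hD)+\frac12\iint\frac{B_{M(x),M(x')}(D)}{|x-x'|}\,dx\,dx'. \tag{1}$$
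Its gradient is the Fock matrix $F(D)=h+G(D)$. A *ground state* is a minimizer of $E_\chi$ on
$$\mathcal P_n=\{D=D^*,\quad D^2=D,\quad \mathrm{Tr}\,D=N\}.$$
We use the Hilbert-Schmidt norm. The *residual* $\|[F(D),D]\|$ is then the norm of the gradient of $E_\chi$ on $\mathcal P_n$.

We denote by $\mathcal Q_n$ the finite-dimensional real vector space spanned by the functions $\mathrm{Tr}(SD)$ and $B_{S,T}(D)$, with $S$ and $T$ hermitian. It contains every $E_\chi$. It also contains the real and imaginary parts of $B_{S,T}$ for arbitrary $S$ and $T$. We write $D_{uv}=u^*Dv$, and $D_{[l]}$ for the leading $l\times l$ block of $D$. For $l\le n$ we regard $\mathcal P_l$ as a subset of $\mathcal P_n$, and a function of $l\times l$ matrices as a function of $D_{[l]}$.

The molecule is called *open-shell* if $N$ is odd, or if the infimum of the undiscretized HF energy is strictly smaller than its infimum over closed-shell determinants. The latter are the determinants whose density operator commutes with all spin rotations.

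Both algorithms take for $D_{k+1}$ a minimizer of $D\mapsto\mathrm{Tr}(\widetilde F_kD)$ on $\mathcal P_n$ (the *aufbau* principle).

- For level-shifting, $\widetilde F_k=F(D_k)-bD_k$. We always assume $b>b_0$, where $b_0>0$ is such that $\mathrm{Tr}(G(A)A)\le b_0\|A\|^2$ for all hermitian $A$.
- For the ODA, $\widetilde F_k=F(\widetilde D_k)$. Here $\widetilde D_0=D_0$, and $\widetilde D_{k+1}$ minimizes $E_\chi$ on the segment $[\widetilde D_k,D_{k+1}]$.

As in [2, 4], a run is *uniformly well-posed* (UWP) if the gap between the $N$-th and $(N+1)$-th eigenvalues of $\widetilde F_k$ is bounded below by a positive constant.

The letters $c$ and $C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. These constants may depend on the basis.

## 3 General remarks on convergence rates

Let $D_*$ be an isolated ground state, of energy $E_*$, at which the Hessian of $E_\chi$ on $\mathcal P_n$ has a one-dimensional kernel. By the analytic splitting lemma, there are local coordinates $(t,y)$ centred at $D_*$, with $t$ scalar, in which
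$$E_\chi-E_*=t^L+|y|^2 \tag{2}$$
for some even integer $L\ge4$. We then say that $D_*$ has *order* $L$.

**Theorem 1.** *Consider an open-shell molecule with $N\ge3$. There is a complete sequence $(\chi^n)_{n\ge n_0}$ of bases, where $\chi^n$ consists of $n$ smooth compactly supported functions, such that the following holds for each $n$.*

1. *The ground state $D_*$ is unique, satisfies the aufbau principle with a positive gap, and has an order $L$ with*
$$2^{n/5}\le L\le 9^{3Nn}.$$
2. *Let $b>b_0$ and $\alpha=1/(L-2)$. For almost every $D_0$ in some neighbourhood of $D_*$, the level-shifting algorithm is UWP and, as $k\to\infty$,*
$$\|D_k-D_*\|\asymp k^{-\alpha},\qquad \|[F(D_k),D_k]\|\asymp k^{-1-\alpha},\qquad E_{\chi^n}(D_k)-E_*\asymp k^{-1-2\alpha}. \tag{3}$$
3. *The ODA is UWP and satisfies (3) for all $D_0$ in an open subset of $\mathcal P_n$. This set fills at least a fixed positive fraction of every small ball around $D_*$.*

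The residual thus decays faster than $1/k$, while the density matrix hardly moves. A run stopped when the residual falls below a small tolerance $\varepsilon$ has an error of order $\varepsilon^{1/(L-1)}$.

The proof of Theorem 1 occupies sections 4 to 6. The next result shows that the exponential dependence on $n$ is the right one.

**Theorem 2.** *Consider any molecule and any basis of size $n\ge N$, and set $\Lambda=9^{3Nn}$. No ground state has an order larger than $\Lambda$. For every $b>b_0$ and every $D_0\in\mathcal P_n$, the level-shifting iterates have a limit $D_\infty$, and*
$$\|D_k-D_\infty\|=O\big(k^{-1/(\Lambda-2)}\big).$$

We shall use two estimates on level-shifting, obtained as in [2]:
$$E_\chi(D_k)-E_\chi(D_{k+1})\ge\frac{b-b_0}2\|D_{k+1}-D_k\|^2,\qquad \|[F(D_k),D_k]\|\le C\|D_{k+1}-D_k\|. \tag{4}$$
With $d=D_{k+1}-D_k$, the first one follows from $\mathrm{Tr}(\widetilde F_kd)\le0$ and $\mathrm{Tr}(D_kd)=-\frac12\|d\|^2$. The second one follows from $[F(D_k),D_k]=-[\widetilde F_k,d]$.

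*Proof of Theorem 2.* D'Acunto and Kurdyka [6] proved that a real polynomial $f$ of degree at most $d$ (with $d\ge2$) in $p$ variables satisfies, near any point $x_0$,
$$|\nabla f(x)|\ge c\,|f(x)-f(x_0)|^{1-1/R},\qquad R=d(3d-3)^{p-1}.$$
We apply this to
$$f(\Phi,A)=E_\chi(\Phi\Phi^*)-\mathrm{Tr}\big(A(\Phi^*\Phi-I)\big),$$
where $\Phi$ is $n\times N$ and $A$ is hermitian. Here $d=4$ and $p=2nN+N^2$, so that $R\le\Lambda$. If $\Phi^*\Phi=I$, $D=\Phi\Phi^*$ and $A=\Phi^*F(D)\Phi$, then $f=E_\chi(D)$ and $|\nabla f|=\sqrt2\,\|[F(D),D]\|$. Locally, $\Phi$ can be chosen continuously in $D$. Hence, near any $D'\in\mathcal P_n$,
$$\|[F(D),D]\|\ge c\,|E_\chi(D)-E_\chi(D')|^{1-1/\Lambda}. \tag{5}$$
On the line $y=0$ of (2), this gives $L\le\Lambda$.

The rest follows the method of [12]. Let $e_k=E_\chi(D_k)-\lim_jE_\chi(D_j)$. If some $e_k$ vanishes, the sequence is eventually constant. Otherwise, cover the set of accumulation points by finitely many neighbourhoods on which (5) holds. By (4), $e_k-e_{k+1}\ge c\,e_k^{2-2/\Lambda}$ for large $k$. Thus $e_k^{-(1-2/\Lambda)}$ increases by at least a constant at each step, and $e_k\le Ck^{-\Lambda/(\Lambda-2)}$. By (4) again,
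$$\sum_{k\le j<2k}\|D_{j+1}-D_j\|\le C\sqrt{ke_k}\le Ck^{-1/(\Lambda-2)}.$$
It remains to sum over dyadic blocks. ♢

## 4 Accurate bases: which energies they can produce

The following lemma says that any small enough perturbation in $\mathcal Q_n$ can be produced by the basis alone, at little cost in accuracy. The nuclei and the interaction are left untouched.

**Lemma 1.** *Let $\chi^0$ be a basis of $m$ functions in $C_c^\infty$. Let $n>m$, $0<\eta<1$ and $\kappa_{m+1},\dots,\kappa_n>0$. There is a neighbourhood $\mathcal U$ of $0$ in $\mathcal Q_n$ with the following property. For each $Q\in\mathcal U$, some basis $\chi$ of $n$ functions in $C_c^\infty$ satisfies*
$$E_\chi(D)=E_{\chi^0}\big((1-\eta)D_{[m]}\big)+\sum_{j>m}\kappa_jD_{jj}+Q(D)+\mathrm{const}\qquad\text{on }\mathcal P_n \tag{6}$$
*and, with an absolute constant $K_0$,*
$$\|\chi a-\chi^0a\|_{H^1}\le K_0\sqrt\eta\,\|\chi^0a\|_{H^1}\qquad\text{for all }a\in\mathbb C^m. \tag{7}$$

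*Proof.* Let $s=n^2$. Choose $v_1,\dots,v_s\in\mathbb C^n$ such that the matrices $P_i=v_iv_i^*$ span the hermitian matrices. After multiplying the $v_i$ by $(\sum P_i)^{-1/2}$, we have $\sum P_i=I$.

Choose distinct nonzero points $\omega_j$ (for $m<j\le n$) and $\omega_{\{i,l\}}$ (for $1\le i<l\le s$) in $\mathbb R^3$, and let $R$ be large. All the new functions below have spin up.

Extend $\chi^0$ to a basis $\chi^R$ of size $n$ as follows. Its $j$-th element, for $j>m$, is a fixed normalized $C_c^\infty$ function of kinetic energy $\kappa_j/(1-\eta)$, translated by $R\omega_j$.

Next, fix a real, radial, normalized $g\in C_c^\infty$ supported in the unit ball. For $i<l$, put $x_{il}=R\omega_{\{i,l\}}$ and $x_{li}=x_{il}+(r_{il},0,0)$, with $r_{il}\in[3,5]$. For $k_i\in[1,3]$, define
$$f_i(x)=\frac{e^{\mathrm ik_ix_1}}{\sqrt{s-1}}\sum_{l\ne i}g(x-x_{il}),\qquad \chi=\sqrt{1-\eta}\,\chi^R+\sqrt\eta\,\sum_if_i\,v_i^*.$$
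For large $R$, the $f_i$ have supports disjoint from one another and from that of $\chi^R$. Their $H^1$ norms are bounded by an absolute constant. Since $\sum P_i=I$, the family $\chi$ is orthonormal and satisfies (7).

We now evaluate (1). On the support of $f_i$ we have $M(x)=\eta|f_i(x)|^2P_i$. Since $B_{P,P}=0$ when $P$ has rank one, none of the added bumps interacts with itself. Their interactions with the nuclei are $O(1/R)$, and so are the interactions between different clusters. The interaction of the two bumps centred at $x_{il}$ and $x_{li}$ is given by Newton's theorem. Therefore
$$E_\chi(D)=E_{\chi^0}\big((1-\eta)D_{[m]}\big)+\sum_{j>m}\kappa_jD_{jj}+\Theta_{e,w}(D)+O(1/R),$$
$$\Theta_{e,w}(D)=\eta\sum_ie_i\,\mathrm{Tr}(P_iD)+\eta^2\sum_{i<l}w_{il}\,B_{P_i,P_l}(D),$$
where $e_i=\frac12(\|\nabla g\|^2+k_i^2)$ and $w_{il}=1/((s-1)^2r_{il})$. The remainder belongs to $\mathcal Q_n$, is continuous in the parameters, and is $O(1/R)$ uniformly in them.

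When all $k_i=2$ and all $r_{il}=4$, the function $\Theta_{e,w}$ is a combination $\Theta^0$ of $\mathrm{Tr}\,D$ and $B_{I,I}(D)$. It is therefore constant on $\mathcal P_n$. Moreover the linear map $(e,w)\mapsto\Theta_{e,w}$ is onto $\mathcal Q_n$. A linear right inverse associates with each $Q'$ in a small ball $\{\|Q'\|\le2\delta\}$ admissible parameters for which $\Theta_{e,w}=\Theta^0+Q'$.

Let $\epsilon_R(Q')$ be the corresponding remainder, and take $R$ so large that $\|\epsilon_R\|\le\delta$ on this ball. If $\|Q\|\le\delta$, the map $Q'\mapsto Q-\epsilon_R(Q')$ has a fixed point by Brouwer's theorem. The associated basis satisfies (6). ♢

## 5 A ground state of exponential order

In this section we prove statement 1 of Theorem 1.

Let $X\subset C_c^\infty(\mathbb R^3)$ be a finite-dimensional space. Let $\chi^0$ be a basis of $X\otimes\mathbb C^2$, of size $m\ge N$, and write $\mathbb C^m=\mathcal H_+\oplus\mathcal H_-$ for the splitting into spin up and spin down. We assume:

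**(H)** *Some minimizer of $P\mapsto E_{\chi^0}((1-\eta)P)$ on $\mathcal P_m$ is not invariant under spin rotations.*

This is automatic for odd $N$, since invariant projectors have even rank. For an open-shell molecule with even $N$, it holds if $X$ is large enough and $\eta$ is then taken small enough.

We need an elementary estimate. Let $E$ be a smooth function of hermitian $l\times l$ matrices, with $N\le l\le n$, such that $\nabla E(A)\le-I$ whenever $0\le A\le I$. Given $D\in\mathcal P_n$, choose $P\in\mathcal P_l$ whose range contains that of $D_{[l]}$. Then $P-D_{[l]}\ge0$, and integration along the segment gives
$$E(D_{[l]})\ge E(P)+\mathrm{Tr}(P-D_{[l]})=E(P)+\tfrac12\|D-P\|^2. \tag{8}$$

Choose $\kappa>0$ so large that the function
$$E_0(A)=E_{\chi^0}((1-\eta)A)-\kappa\,\mathrm{Tr}\,A$$
of $m\times m$ matrices satisfies this gradient condition.

Let $u_0$ be the last coordinate vector of $\mathbb C^{m+1}$. Let $U_\theta$ act as $1$ on $\mathcal H_+$, as $e^{\mathrm i\theta}$ on $\mathcal H_-$ and as $e^{-\mathrm i\theta}$ on $u_0$. A function is called *invariant* if it is unchanged by $D\mapsto U_\theta DU_\theta^*$; this is the case of $E_0$. Finally, let $Y(D)$ be the block of $D$ which maps $\mathcal H_+$ to $\mathcal H_-$.

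The construction rests on two lemmas, which are proved at the end of the section. The first one selects a nondegenerate circle of minimizers.

**Lemma 2.** *Assume (H) and $N\ge3$. There are arbitrarily small invariant $Q_1\in\mathcal Q_{m+1}$ such that $E_0+Q_1$ has a minimizer $P_*$ on $\mathcal P_{m+1}$ with the following properties: $Y(P_*)\ne0$, the block $(P_*)_{[m]}$ has rank $N$, and*
$$(E_0+Q_1)(D)-(E_0+Q_1)(P_*)\ge c\,\min_\theta\|D-U_\theta P_*U_\theta^*\|^2\qquad\text{on }\mathcal P_{m+1}.$$

Fix such a $Q_1$, small enough that $\nabla Q_1(A)\le I$ for $0\le A\le I$. The function
$$E_1(A)=E_0(A_{[m]})+Q_1(A)-2\,\mathrm{Tr}\,A$$
of $(m+1)\times(m+1)$ matrices is invariant, and $\nabla E_1(A)\le-I$ for $0\le A\le I$.

The second lemma bends the circle into additional dimensions, while keeping all its points critical.

**Lemma 3.** *Let $J\ge1$ and $n\ge m+5+4J$. For every small $\rho>0$ there exist $Q_\rho\in\mathcal Q_n$, a smooth $2\pi$-periodic curve $\Gamma$ in $\mathcal P_n$ and a unit vector $u\in\mathbb C^n$ such that:*

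1. *as $\rho\to0$, we have $Q_\rho\to0$, and $\Gamma(\theta)\to U_\theta P_*U_\theta^*$ uniformly in $\theta$;*
2. *every $\Gamma(\theta)$ is a critical point of $E_1+Q_\rho$ on $\mathcal P_n$;*
3. *$Y(\Gamma(\theta))=e^{\mathrm i\theta}Y(\Gamma(0))\neq0$, and $\Gamma(\theta)_{uu}=c_\rho\,(\sin(\theta/2))^{2^{J+1}}$ with $c_\rho>0$.*

*Proof of statement 1 of Theorem 1.* Take $J=\lfloor(n-m-5)/4\rfloor$, assumed to be at least $1$.

By Lemma 2 and (8), the function $E_1$ grows quadratically on $\mathcal P_n$ away from the circle $\{U_\theta P_*U_\theta^*\}$. Its Hessian is therefore positive definite in the normal directions. Take a thin tubular neighbourhood of the circle, fibred by normal discs. For small $\rho$, this neighbourhood contains all the minimizers of $E_1+Q_\rho$, and $E_1+Q_\rho$ is strongly convex on each disc in normal coordinates.

The curve $\Gamma$ lies in this neighbourhood. Its projection onto the circle has degree one, so it meets every disc. Since its points are critical, it meets each disc only at the minimizer on that disc, and the energy is constant along it. Thus $\Gamma$ is exactly the set of minimizers of $E_1+Q_\rho$. Moreover the Hessian at $\Gamma(0)$ is positive definite on a hyperplane.

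Now let $\delta>0$ and
$$E_2(D)=E_1(D)+Q_\rho(D)+\delta D_{uu}.$$
The last term is nonnegative on $\mathcal P_n$, and vanishes on $\Gamma$ only at $D_*=\Gamma(0)$. Hence $D_*$ is the unique minimizer of $E_2$, and the kernel of the Hessian there has dimension at most one. For small $\theta$,
$$\|\Gamma(\theta)-D_*\|\asymp|\theta|,\qquad E_2(\Gamma(\theta))-E_2(D_*)\asymp\theta^{2^{J+1}}.$$
The kernel therefore has dimension exactly one. Since (2) implies $E_2(D)-E_2(D_*)\ge c\|D-D_*\|^L$ near $D_*$, the order satisfies
$$L\ge2^{J+1}\ge2^{(n-m-4)/4}.$$

On $\mathcal P_n$, the function $E_2$ has the form (6), with $\kappa_{m+1}=\kappa$, with $\kappa_j=\kappa+2$ for $j>m+1$, and with $Q=Q_1+Q_\rho+\delta D_{uu}$. The neighbourhood $\mathcal U$ of Lemma 1 does not depend on $Q_1$, $\rho$ or $\delta$. Choosing these three small enough, in this order, we obtain a basis $\chi$ for which $E_\chi-E_2$ is constant on $\mathcal P_n$.

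To get the sequence $(\chi^n)$, take a nondecreasing sequence of spaces $X=X_n$ whose union is dense in $H^1(\mathbb R^3)$, with $m=2\dim X_n\le n/10$. For large $n$, take $\eta\le1/n$ such that (H) holds. By (7) the sequence is complete, and $(n-m-4)/4\ge n/5$ for $n\ge40$. The bound $L\le9^{3Nn}$ comes from Theorem 2.

The gap follows from the argument of [1]. Diagonalize $F(D_*)$ and $D_*$ together. Replace an occupied orbital $\phi_i$, of energy $\epsilon_i$, by an empty one $\phi_a$, of energy $\epsilon_a$. The energy changes by
$$\epsilon_a-\epsilon_i-\frac12\iint\frac{|\phi_i(x)\otimes\phi_a(x')-\phi_a(x)\otimes\phi_i(x')|^2}{|x-x'|}\,dx\,dx'.$$
This quantity is nonnegative, so $\epsilon_a>\epsilon_i$. ♢

We turn to the two lemmas.

*Proof of Lemma 2.* *Step 1: forcing the symmetry to be broken.* Let $P$ be a minimizer as in (H). By (8) it also minimizes $E_0$ on $\mathcal P_{m+1}$. After a spin rotation, $Y(P)\ne0$. Since $\dim P\mathcal H_++\dim P\mathcal H_-\ge N\ge3$, we may also assume, after flipping the spins, that $\dim P\mathcal H_+\ge2$.

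Choose $a'\in\mathcal H_+$ and $v\in\mathcal H_-$ with $P_{va'}\ne0$. Then choose $a\in\mathcal H_+$ such that $Pa$ and $Pa'$ are linearly independent. Put
$$Z(D)=D_{u_0a}D_{va'}-D_{u_0a'}D_{va}=B_{au_0^*,\,a'v^*}(D).$$
The real and imaginary parts of $Z$ are invariant elements of $\mathcal Q_{m+1}$, and $Z(P)=0$. The vector $\psi=P_{va'}Pa-P_{va}Pa'$ is nonzero. The derivative of $Z$ at $P$ in the tangent direction $u_0\psi^*+\psi u_0^*$ equals $|\psi|^2$.

Hence, for every $\delta_1>0$, the point $P$ is not critical for $E_0+\delta_1\mathrm{Re}\,Z$, and the minimum of this function is strictly below that of $E_0$. All its minimizers therefore satisfy $Z\ne0$. By compactness, this remains true after any small enough further perturbation.

*Step 2: a generic perturbation.* We use a standard genericity argument (compare [7]). Let $\mathcal I$ be the space of invariant elements of $\mathcal Q_{m+1}$, endowed with a scalar product. Define $\iota(D)\in\mathcal I$ by $\langle Q,\iota(D)\rangle=Q(D)$. The function
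$$\mu(Q)=\min_{\mathcal P_{m+1}}(E_0+Q)$$
is concave on $\mathcal I$. By Alexandrov's theorem [9], it has a second order Taylor expansion at almost every point. Choose such a point $Q_1$ close enough to $\delta_1\mathrm{Re}\,Z$, and a corresponding minimizer $P_*$. Then $Z(P_*)\ne0$ and $\nabla\mu(Q_1)=\iota(P_*)$.

For small $Q'\in\mathcal I$ and any $D\in\mathcal P_{m+1}$,
$$(E_0+Q_1)(D)+Q'(D)\ge\mu(Q_1+Q')\ge\mu(Q_1)+Q'(P_*)-C\|Q'\|^2.$$
Taking for $Q'$ a small fixed multiple of $\iota(P_*)-\iota(D)$, we obtain
$$(E_0+Q_1)(D)-\mu(Q_1)\ge c\,\epsilon^2,\qquad\text{where }\epsilon=\|\iota(D)-\iota(P_*)\|.$$

*Step 3: $D$ is within $C\epsilon$ of the circle.* Let $\beta(D)$ be the projection of $Du_0$ onto $\mathbb C^m$. Since $Z(P_*)\ne0$, both $Y(P_*)$ and $\beta(P_*)$ are nonzero. In particular $u_0$ is not in the range of $P_*$, so that $(P_*)_{[m]}$ has rank $N$.

We use twice the following inequality, valid for vectors $x$ and $x_*\neq0$:
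$$\min_\varphi|x-e^{\mathrm i\varphi}x_*|\le\sqrt2\,\|xx^*-x_*x_*^*\|/|x_*|. \tag{9}$$
Indeed, when $x_*^*x\ge0$, one has $\|xx^*-x_*x_*^*\|^2\ge\frac12|x-x_*|^2|x+x_*|^2$.

The entries of the three diagonal blocks of $D$ are invariant linear functions, so they differ from those of $P_*$ by $O(\epsilon)$. For $a_1,a_2\in\mathcal H_+$ and $v_1,v_2\in\mathcal H_-$, the real and imaginary parts of
$$D_{v_1a_1}D_{a_2v_2}-D_{v_1v_2}D_{a_2a_1}$$
belong to $\mathcal I$. Hence $Y\otimes\overline Y$ also differs by $O(\epsilon)$. By (9), after conjugating $D$ by some $U_\theta$, we have $D_{[m]}=(P_*)_{[m]}+O(\epsilon)$.

The relation $D^2=D$ gives $\beta\beta^*=D_{[m]}-D_{[m]}^2$. By (9) again, $\beta(D)=e^{\mathrm i\varphi}\beta(P_*)+O(\epsilon)$ for some $\varphi$. It follows that $Z(D)=e^{-\mathrm i\varphi}Z(P_*)+O(\epsilon)$. But we also have $Z(D)=Z(P_*)+O(\epsilon)$. Thus $e^{\mathrm i\varphi}=1+O(\epsilon)$, and $D=P_*+O(\epsilon)$. ♢

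*Proof of Lemma 3.* All constants in this proof are independent of $\rho$ and $\theta$, except $c_\rho$.

*Step 1: squaring on a sphere.* Define
$$p_1=\frac{1-\cos\theta}2,\qquad q_1=\frac{1+\cos\theta}2+\frac{\mathrm i\sin\theta}{\sqrt2},\qquad p_{j+1}=p_j^2,\qquad q_{j+1}=(1+\mathrm ip_j)\,q_j.$$
By induction,
$$p_j=(\sin(\theta/2))^{2^j},\qquad p_j^2+|q_j|^2=1. \tag{10}$$

*Step 2: the curve.* Let $A_\rho$ minimize $E_1$ among the hermitian $(m+1)\times(m+1)$ matrices whose nonzero eigenvalues are $1-2\rho^2$ (twice) and $1$ ($N-2$ times). As $\rho\to0$, its limit points minimize $E_1$ on $\mathcal P_{m+1}$. By Lemma 2 we may therefore assume, after conjugating by some $U_\theta$, that $A_\rho\to P_*$.

The matrix $A_\rho$ commutes with $\nabla E_1(A_\rho)$. Hence $A_\rho=\Phi\Phi^*$, where $\Phi$ has $N$ columns and
$$\Phi^*\Phi=\mathrm{Diag}(1-2\rho^2,1-2\rho^2,1,\dots,1),\qquad \nabla E_1(A_\rho)\,\Phi=-\Phi\,\mathrm{Diag}(\lambda_1,\dots,\lambda_N),$$
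with $1\le\lambda_i\le C$.

Let $\rho_j=\rho^{4^j}$ for $j\ge0$. For $\nu=1,2$, define positive amplitudes by
$$r_{j\nu}=\rho_j/\sqrt{\lambda_\nu}\quad(1\le j\le J),\qquad 2r_{0\nu}^2+\sum_{j=1}^Jr_{j\nu}^2=2\rho^2.$$
Thus $r_{0\nu}\asymp\rho$. By (10), the vector
$$\xi_\nu(\theta)=\big(r_{0\nu},\ r_{0\nu}e^{\mathrm i\theta};\ r_{1\nu}p_1,\ r_{1\nu}q_1;\ \dots;\ r_{J\nu}p_J,\ r_{J\nu}q_J\big)^T$$
has squared norm $2\rho^2$ for every $\theta$. We call its consecutive pairs of coordinates *levels* $0,\dots,J$.

Write $\mathbb C^n=\mathbb C^{m+1}\oplus\mathcal K_1\oplus\mathcal K_2\oplus\mathcal K_3$, with $\dim\mathcal K_1=\dim\mathcal K_2=2J+2$. Let $\mathbf e_1$ and $\mathbf e_2$ be the first two coordinate vectors of $\mathbb C^N$, and set
$$\Psi(\theta)=\begin{pmatrix}U_\theta\Phi\\ \xi_1(\theta)\,\mathbf e_1^T\\ \xi_2(\theta)\,\mathbf e_2^T\\0\end{pmatrix},\qquad \Gamma(\theta)=\Psi(\theta)\Psi(\theta)^*.$$
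Then $\Psi^*\Psi=I$, so $\Gamma(\theta)\in\mathcal P_n$, and $\Gamma$ converges as required. Statement 3 holds if $u$ is the coordinate vector of $\mathcal K_1$ which carries $p_J$.

Let $\Pi_\nu$ be the projector onto $\mathcal K_\nu$, and let
$$W(D)=\lambda_1\mathrm{Tr}(\Pi_1D)+\lambda_2\mathrm{Tr}(\Pi_2D).$$
By the invariance of $E_1$, the gradient of $E_1-W$ at $\Gamma(\theta)$ maps $\Psi(\theta)$ to $-\Psi(\theta)\,\mathrm{Diag}(\lambda_i)$. So every $\Gamma(\theta)$ is a critical point of $E_1-W$ on $\mathcal P_n$.

The function $W$ is not small, and we have to replace it. Write $f\equiv g$ if $f$ and $g$ have the same differential on $\mathcal P_n$ at every point of $\Gamma$. It suffices to find $Q\in\mathcal Q_n$ of size $O(\rho)$ with $Q\equiv W$, and to take $Q_\rho=-Q$. Since $W$ is a combination of diagonal entries of $D$, we treat it level by level.

*Step 3: level $0$.* Let $o_\nu$ and $o'_\nu$ be the two coordinate vectors of level $0$ in $\mathcal K_\nu$. For this step, add $o_1,o_2$ to $\mathcal H_+$ and $o'_1,o'_2$ to $\mathcal H_-$, and extend $U_\theta$ and $Y$ accordingly. On $\mathcal H_+\oplus\mathcal H_-$, the matrix $\Psi(\theta)$ then coincides with $U_\theta\Psi(0)$.

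Let $o$ be one of these four vectors. Since $(P_*)_{[m]}$ has rank $N$, there is $w\in\mathbb C^m$ with $|w|=O(\rho)$ and $\Psi(0)^*(o-w)=0$. Put $S=ow^*+wo^*-ww^*$, which is $O(\rho)$. The function
$$D\mapsto D_{oo}-\mathrm{Tr}(U_\theta SU_\theta^*D)=\big(U_\theta(o-w)\big)^*D\,\big(U_\theta(o-w)\big) \tag{11}$$
is nonnegative on $\mathcal P_n$ and vanishes at $\Gamma(\theta)$. Its differential on $\mathcal P_n$ vanishes there too.

Write $\mathrm{Tr}(SD)=\ell(D)+2\,\mathrm{Re}\,\sigma(D)$, where $\ell$ is linear in the two diagonal blocks and $\sigma$ is complex-linear in $Y(D)$. Apply the differential of (11) at $\theta=0$ to the vector $\Gamma'(0)$. Since $D_{oo}$ and $\ell$ are constant along $\Gamma$, we find that $\sigma_0=\sigma(\Gamma(0))$ is real.

Let $Y_0=Y(\Gamma(0))$, whose norm is bounded below. Define
$$\tau(D)=\frac{\mathrm{Tr}(Y_0^*\,Y(D))}{\|Y_0\|^2},\qquad f=\ell+2\,\mathrm{Re}(\sigma\bar\tau)-\sigma_0|\tau|^2.$$
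The polynomial $f$ is invariant and has coefficients $O(\rho)$. Since $\tau(\Gamma(0))=1$, its gradient at $\Gamma(0)$ is $S$. Its gradient at $\Gamma(\theta)$ is then $U_\theta SU_\theta^*$, so that $f\equiv D_{oo}$.

It remains to bring $f$ into $\mathcal Q_n$. Each of the products $\sigma\bar\tau$ and $\sigma_0\tau\bar\tau$ has the form
$$\mathrm{Tr}(S'D)\,\mathrm{Tr}(T'D)=B_{S',T'}(D)+\mathrm{Tr}(S'DT'D),$$
where $S'$ maps $\mathcal H_-$ to $\mathcal H_+$ and $T'$ maps $\mathcal H_+$ to $\mathcal H_-$. The last term is bilinear in the two diagonal blocks, and these blocks are constant along $\Gamma$. It is therefore equivalent, in the sense of $\equiv$, to a fixed linear function of size $O(\rho)$. Hence $D_{oo}$ is equivalent to an element of $\mathcal Q_n$ of size $O(\rho)$.

*Step 4: level $j\ge1$.* Let $z\in\{p_j,q_j\}$, and let $v$ be the coordinate vector of $\mathcal K_\nu$ which carries $z$. There are two ways of reading $z(\theta)$ from the $\mathcal K_\nu$ block of $\Gamma(\theta)$ by a complex-linear function of $D$.

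- The function $\zeta^z_\nu(D)=D_{vo_\nu}/(r_{j\nu}r_{0\nu})$ reads it directly. Its coefficient is $O(\rho_j^{-1}\rho^{-1})$.
- By Step 1, $z$ is a linear combination of $1$ and $e^{\pm\mathrm i\theta}$ if $j=1$, and of $|p_{j-1}|^2$, $q_{j-1}$ and $q_{j-1}\bar p_{j-1}$ if $j>1$. These are rescaled entries of the block, with indices in levels $0$ and $j-1$. This gives a function $\pi^z_\nu(D)$ with coefficients $O(\rho_{j-1}^{-2})$.

Near $\Gamma$ we have $D_{vv}\ge|D_{vo_\nu}|^2/D_{o_\nu o_\nu}$ on $\mathcal P_n$, with equality on $\Gamma$. The two sides are therefore equivalent. By (10), both $\sum_z|\zeta_\nu^z|^2$ and $D_{o_\nu o_\nu}/r_{0\nu}^2$ are equal to $1$ on $\Gamma$. Since $\lambda_\nu r_{j\nu}^2=\rho_j^2$, the part $W_j$ of $W$ which comes from level $j$ satisfies
$$W_j\equiv\rho_j^2\sum_z\big(|\zeta_1^z|^2+|\zeta_2^z|^2\big)-\rho_j^2\sum_\nu\frac{D_{o_\nu o_\nu}}{r_{0\nu}^2}.$$
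The last term is linear and of size $O(\rho)$.

The four functions $\zeta_1^z,\zeta_2^z,\pi_1^z,\pi_2^z$ agree on $\Gamma$. The product rule then gives
$$|\zeta_1^z|^2+|\zeta_2^z|^2\equiv2\,\mathrm{Re}\big(\zeta_1^z\,\overline{\pi_2^z}+\pi_1^z\,\overline{\zeta_2^z}-\pi_1^z\,\overline{\pi_2^z}\big).$$
After multiplication by $\rho_j^2=\rho_{j-1}^8$, the right-hand side has coefficients $O(\rho_{j-1}^2/\rho+\rho_{j-1}^4)$, which is $O(\rho)$.

Each product on the right-hand side has the form $\mathrm{Tr}(S'D)\,\mathrm{Tr}(T'D)$, with $S'$ acting in $\mathcal K_1$ and $T'$ in $\mathcal K_2$. It differs from $B_{S',T'}(D)$ by a term quadratic in $\Pi_1D\Pi_2$. This block vanishes on $\Gamma$, because $\mathbf e_1\perp\mathbf e_2$. The product is thus equivalent to $B_{S',T'}$. Hence $W_j$ is equivalent to an element of $\mathcal Q_n$ of size $O(\rho)$, and summing over the levels ends the proof. ♢

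**Remark.** The proof applies unchanged to $(p_j,q_j)=(\sin2^{j-1}\theta,\cos2^{j-1}\theta)$, which also has unit norm and obeys a quadratic recursion. The term $D_{uu}$ then vanishes at exactly $2^J$ points of $\Gamma$. Every open-shell molecule with $N\ge3$ therefore also has a complete sequence of bases in which the ground states are finite in number, but at least $2^{n/5-1}$. ♢

## 6 The drift: why and how it is slow

We now fix a basis with the properties of statement 1, write $E$ for its energy, and work in the coordinates (2). As usual near a degenerate minimum, $y$ relaxes quickly and $t$ moves slowly. The next lemma derives this from energy inequalities alone, so that it covers the line search of the ODA as well. Its proof is given last.

**Lemma 4.** *Let $L\ge4$ be even and $0<a\le1$. Put $K=L^2/(2a)$ and $M=4K/a$. There is $\epsilon>0$ with the following property. Let $t_k\in\mathbb R$, $\omega_k\ge0$ and $e_k=t_k^L+\omega_k$ satisfy $e_0\le\epsilon$ and, for all $k$,*
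$$e_k-e_{k+1}\ge a\,(\omega_k+t_k^{2L-2}),\qquad e_k-e_{k+1}\ge a\,(t_{k+1}-t_k)^2. \tag{12}$$
*Then*
$$\omega_{k+1}\le(1-a/2)\,\omega_k+Kt_k^{2L-2},\qquad e_k-e_{k+1}\le2\omega_k+2Kt_k^{2L-2}, \tag{13}$$
*and one of the following two cases occurs.*

- *(Slow case.) For all large $k$, $\omega_k<Mt_k^{2L-2}$ and $|t_k|\asymp k^{-1/(L-2)}$.*
- *(Fast case.) For all $k$, $Mt_k^{2L-2}\le\omega_k\le(1-a/4)^k\omega_0$.*

*If $\omega_0<\epsilon t_0^2$, the slow case occurs.*

*Proof of statement 2 of Theorem 1.* The energy decreases and the ground state is unique. So the iterates stay as close to $D_*$ as we wish, provided $D_0$ is close enough. They are then UWP, since $F(D_*)-bD_*$ has a gap.

By (2), near $D_*$,
$$\|[F(D),D]\|\asymp|t|^{L-1}+|y|. \tag{14}$$
Together with (4), this gives (12) for $\omega_k=|y_k|^2$. In the slow case $|y_k|=O(|t_k|^{L-1})$, and (3) follows. It remains to show that the fast case occurs only on a null set.

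Because of the gap, one iteration is a smooth map $T$ near $D_*$, with $T(D_*)=D_*$. By (12) and (13), $T(t,0)=(t,0)+O(|t|^{L-1})$, and the differential of $T$ at the origin has the form
$$(t,y)\mapsto(t+\ell y,\ Ay),\qquad \|A\|_{\rm op}\le\sqrt{1-a/2}.$$
Set $s=t+\ell(I-A)^{-1}y$. In the coordinates $(s,y)$, this differential is $(s,y)\mapsto(s,Ay)$.

Fast orbits tend to the origin as $O(\varrho^k)$, where $\varrho=(1-a/4)^{1/(2L-2)}$. Choose $\delta>0$ such that $1-\delta>\max(\varrho,\|A\|_{\rm op}+\delta)$. Shrink the neighbourhood so that, along all orbits, $T$ differs from its linear part by a $\delta$-Lipschitz map for the norm $\max(|s|,|y|)$.

Suppose that two distinct fast initial points satisfy $|s_0-s_0'|\ge|y_0-y_0'|$. By induction the same inequality holds at every step, and $|s_k-s_k'|\ge(1-\delta)^k|s_0-s_0'|$. This contradicts the decay $O(\varrho^k)$. The fast initial points therefore lie on the graph of a Lipschitz function of $y$, which has measure zero. ♢

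*Proof of statement 3 of Theorem 1.* Let $\widetilde D$ be close to $D_*$, with $0\le\widetilde D\le I$ and $\mathrm{Tr}\,\widetilde D=N$. Let $P\in\mathcal P_n$ be its spectral projector for the eigenvalues above $1/2$. It depends smoothly on $\widetilde D$.

We have $\widetilde D-P=\Delta_+-\Delta_-$, where $\Delta_+\ge0$ acts on the kernel of $P$ and $\Delta_-\ge0$ acts on its range. These two matrices have the same trace $\tau\asymp\|\widetilde D-P\|$. Because $F(D_*)$ has a gap,
$$\mathrm{Tr}\big(F'(\widetilde D-P)\big)\asymp\tau \tag{15}$$
for every hermitian $F'$ close to $F(D_*)$. In particular $E(\widetilde D)-E(P)\asymp\tau$. If $(t,y)$ are the coordinates of $P$, it follows that
$$E(\widetilde D)-E_*\asymp t^L+|y|^2+\tau \tag{16}$$
on some ball around $D_*$.

By continuity of the aufbau step, one iteration maps a smaller ball into this one. By (16) and the decrease of the energy, the $\widetilde D_k$ all stay in the smaller ball when $D_0$ is close enough to $D_*$. The run is then UWP.

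Let $P_k$, $\tau_k$, $t_k$, $y_k$ be attached to $\widetilde D_k$ as above, and let
$$\omega_k=|y_k|^2+E(\widetilde D_k)-E(P_k).$$
Then $e_k=E(\widetilde D_k)-E_*$. Put $d_k=D_{k+1}-\widetilde D_k$ and $g_k=-\mathrm{Tr}(F(\widetilde D_k)d_k)$. Lemma 2 of [2] states that a gap $\gamma$ for $F(\widetilde D_k)$ implies $g_k\ge\frac\gamma2\|d_k\|^2$. Hence, for $0\le\lambda\le1$,
$$E(\widetilde D_k+\lambda d_k)\le E(\widetilde D_k)-\lambda g_k\,(1-\lambda b_0/\gamma),$$
and therefore $e_k-e_{k+1}\ge c\,g_k$. The minimality of $D_{k+1}$ and (15) give
$$g_k\ge\mathrm{Tr}\big(F(\widetilde D_k)(\widetilde D_k-P_k)\big)\ge c\,\tau_k.$$
Altogether,
$$e_k-e_{k+1}\ge c\,(\tau_k+\|d_k\|^2). \tag{17}$$

Since $[F(\widetilde D_k),D_{k+1}]=0$, the residual at $P_k$ is at most $C(\tau_k+\|d_k\|)$. Moreover $|t_{k+1}-t_k|\le C\|d_k\|$. With (14) and (17), this proves (12).

As $\omega_0=|y_0|^2$, the slow case occurs for all $D_0$ near $D_*$ in the open cone $|y|^2<\epsilon t^2$. By (13) and (17), we then have $\|D_{k+1}-P_k\|=O(|t_k|^{L-1})$. The coordinates of $D_{k+1}$ are thus $(t_k,0)+O(|t_k|^{L-1})$, and (3) follows from (2) and (14). ♢

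*Proof of Lemma 4.* Let $\Delta_k=e_k-e_{k+1}$. By the convexity of $t^L$ and the second inequality in (12),
$$t_k^L-t_{k+1}^L\le L|t_k|^{L-1}\sqrt{\Delta_k/a}\le\tfrac12\Delta_k+Kt_k^{2L-2}.$$
Hence $0\le\omega_{k+1}\le\omega_k-\frac12\Delta_k+Kt_k^{2L-2}$, which gives (13).

Suppose that $\omega_k<Mt_k^{2L-2}$ for some $k$. Then $t_k\ne0$, and
$$\omega_{k+1}\le(1-a/4)Mt_k^{2L-2},\qquad |t_{k+1}-t_k|\le C|t_k|^{L-1}.$$
Since $t_k^L\le\epsilon$ and $L\ge4$, we have $t_{k+1}^{2L-2}>(1-a/4)\,t_k^{2L-2}$ if $\epsilon$ is small. So the inequality $\omega<Mt^{2L-2}$ persists at all later steps. At these steps,
$$e_k\asymp t_k^L,\qquad \Delta_k\asymp t_k^{2L-2}\asymp e_k^{2-2/L}.$$
The increments of $e_k^{-(1-2/L)}$ therefore lie between two positive constants. This yields $|t_k|\asymp k^{-1/(L-2)}$, which is the slow case.

Otherwise $\omega_k\ge Mt_k^{2L-2}$ for all $k$. Then (13) gives $\omega_{k+1}\le(1-a/4)\,\omega_k$, which is the fast case. In this case $t_k\to0$ and $\Delta_k\le3\omega_k$, so that
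$$|t_0|\le\sum_k|t_{k+1}-t_k|\le C\sqrt{\omega_0}.$$
This is impossible if $\omega_0<\epsilon t_0^2$ and $\epsilon$ is small. ♢

**Remark.** Theorem 1 is asymptotic in $k$ for each fixed basis, and we have not estimated its constants. The drift is close to a global rotation of the spins, so the construction does not apply to spin-restricted models. It says nothing about the Roothaan or DIIS algorithms either. ♢
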